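\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\glt}{\sim_{\mathrm{GLT}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{\bf GLT symbols of mean-field quantum spin systems\\ under arbitrary permutation symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
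\maketitle

\begin{abstract}
\noindent
The normalized Curie-Weiss Hamiltonian of $N$ spins $1/2$ is zero-distributed, whereas its restriction to the fully symmetric states has a nonzero generalized locally Toeplitz (GLT) symbol. We ask how much symmetry is needed for a nonzero symbol, and which symbols can appear. To this end we restrict the model to the states invariant under an arbitrary group $G_N$ of permutations of the sites. The resulting matrix-sequence is zero-distributed if and only if the largest alternating composition factor of $G_N$ has degree $o(N)$, and in that case all the other symmetry sectors are zero-distributed too. For the invariant states we determine all possible limiting spectral distributions. They are obtained by evaluating the classical Hamiltonian at a sum of independent random vectors, one for each alternating composition factor of linear degree, and they come from GLT symbols in suitable orthonormal bases. We close with explicit examples and open problems.
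\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of generalized locally Toeplitz (GLT) sequences describes the asymptotic spectrum of structured matrices by means of a single function, the symbol; see \cite{GLT-1,garoni2017}. It was recently applied to mean-field quantum spin systems by van de Ven, Khan and Serra-Capizzano \cite{VKS}, who proved two contrasting results on the normalized Curie-Weiss Hamiltonian. On the whole space $(\mathbb{C}^2)^{\otimes N}$ it is zero-distributed. On the symmetric subspace it is distributed as the classical Hamiltonian $h_0$ on the unit sphere.

These two spaces consist of the vectors fixed by the trivial group and by the symmetric group $\Sym(N)$. However, the Hamiltonian commutes with every permutation of the sites, so it can be restricted to the vectors fixed by any subgroup $G_N\le\Sym(N)$: the translations of a ring, the automorphisms of a tree, the permutations of the rungs of a ladder, and so on. \emph{Which groups produce a nonzero symbol, and which spectral distributions lie between the two found in \cite{VKS}?} We answer both questions for spin $1/2$, with no assumption on the groups.

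Let $m(G)$ be the largest degree of an alternating composition factor of $G$. We prove that the restricted sequence is zero-distributed exactly when $m(G_N)=o(N)$. Sufficiency follows from the bound
\[
\frac{m(G)}{3N}+\frac{12\log_2N}{\sqrt N}
\]
for the mean square magnetization per site, which holds in every isotypic component of every $G\le \Sym(N)$, $N\ge2$. The constant $1/3$ is optimal, and the second term is optimal up to a logarithmic factor. We then show that the limiting spectral distributions on the invariant subspaces are exactly the laws of
\[
h_0\Big(\sum_j t_j\bY_{K_j}\Big),\qquad t_j>0,\quad K_j\le\Sym(a_j),\quad \sum_ja_jt_j\le1 .
\]
Here the summands are independent, and $\bY_{K}$ is the expected magnetization vector in a uniformly random $K$-invariant state of $a$ spins. The weights $t_j$ are the limits of the degrees of the alternating composition factors of $G_N$, divided by $N$. The two distributions in \cite{VKS} correspond to the empty sum and to a single term with $a_1=t_1=1$.

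The problem has a combinatorial side. It amounts to finding the limit shapes, on the scale $N$, of the numbers of orbits of $G_N$ on $k$-element subsets, $0\le k\le N$. These numbers are unimodal in $k$ by a theorem of Livingstone and Wagner \cite{LW}. To our knowledge their limit shapes were known only for particular classes of groups. Primitive groups other than $\Alt(N)$ and $\Sym(N)$ act asymptotically freely on subsets, by a result of Cameron \cite{Cameron}; see Sadov \cite{Sadov} for estimates at fixed $k$ in terms of order and minimal degree. The groups $\Sym(a)\wr\Sym(b)$ lead to Gaussian binomial coefficients, whose limit laws are normal laws or sums of uniform variables \cite{Takacs,Harman}. Billey and Swanson \cite{BS} classified limit laws for several related product formulas, again in terms of uniform and normal summands. General groups have neither a free action nor a product formula, and other laws do occur. On the structural side, the closest work is the classification by Falque and Thi\'ery \cite{FT} of the closed infinite permutation groups with polynomially many orbits on $k$-subsets. Wreath products $K\wr\Sym(\infty)$ are building blocks there, much as $K\wr\Alt(m)$ is here, but our groups are finite and satisfy no growth condition. Finally, the contrast between the two extreme cases is also known in quantum metrology \cite{Osz}.

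The article has the following plan. Section \ref{sec:tools} collects the facts that we need on GLT sequences and on permutation groups. In Section \ref{sec:sectors} we prove the bound for arbitrary symmetry sectors (Theorem \ref{thm:bound}). In Section \ref{sec:invariant} we classify the symbols on the invariant subspace (Theorem \ref{thm:main}) and deduce the criterion for zero distribution (Corollary \ref{cor:zero}). Section \ref{sec:examples} contains examples, including those that show sharpness, and Section \ref{sec:end} lists some open problems.

\section{Matrix-sequences and permutation groups}\label{sec:tools}

The index $N$ always runs through an infinite set of positive integers, so that subsequences are again sequences. We write $[n]=\{1,\dots,n\}$ and denote the trace norm by $\|\cdot\|_1$.

\begin{definition}
Let $A_N$ be a Hermitian matrix of size $d_N$, and let $\kappa$ be a real measurable function on $[0,1]\times[-\pi,\pi]$. We write $\{A_N\}_N\sim_\lambda\kappa$ if the measures $d_N^{-1}\sum_i\delta_{\lambda_i(A_N)}$ converge weakly to the law of $\kappa$ under normalized Lebesgue measure. For arbitrary square matrices and complex $\kappa$, the relation $\{A_N\}_N\sim_\sigma\kappa$ is defined in the same way with the singular values and $|\kappa|$. The sequence is zero-distributed if $\{A_N\}_N\sim_\sigma0$.
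\end{definition}

\subsection{GLT axioms}

Let $T_d(f)=[\hat f_{i-j}]_{i,j=1}^d$ be the Toeplitz matrix generated by $f$, and let $D_d(a)=\diag_{i\in[d]}a(i/d)$. We use the following properties of scalar unilevel GLT sequences of sizes $d_N\to\infty$; see \cite{garoni2017}.
\begin{itemize}
\item \textbf{GLT 1.} The relation $\{A_N\}_N\glt\kappa$ implies $\{A_N\}_N\sim_\sigma\kappa$, and also $\{A_N\}_N\sim_\lambda\kappa$ when the matrices are Hermitian.
\item \textbf{GLT 2.} For integrable $f$ and continuous $a$, the sequences $\{T_{d_N}(f)\}_N$ and $\{D_{d_N}(a)\}_N$ have GLT symbols $f(\theta)$ and $a(x)$. Zero-distributed sequences, such as those of rank $o(d_N)$ or of norm $o(1)$, have GLT symbol $0$.
\item \textbf{GLT 3.} GLT sequences form a $*$-algebra, and the symbol map is a $*$-homomorphism.
\item \textbf{GLT 4.} If $\{A_{N,j}\}_N\glt\kappa_j$, $\kappa_j\to\kappa$ in measure, and $\lim_j\limsup_N\|A_N-A_{N,j}\|_1/d_N=0$, then $\{A_N\}_N\glt\kappa$.
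\end{itemize}

\subsection{Permutation groups}\label{ssec:groups}

For blocks, primitivity and wreath products we refer to \cite{DM}. If $K\le\Sym(a)$, then $K\wr\Sym(m)=K^m\rtimes\Sym(m)$ acts on $[a]\times[m]$, with $\Sym(m)$ acting on the second coordinate. The support of a permutation, or of a group, is the set of points that it moves. The group induced by $G$ on an orbit $O$ is denoted by $G^O$. We let $m(G)$ be the largest $m\ge5$ such that $\Alt(m)$ is a composition factor of $G$, with $m(G)=0$ if there is none.

We use one deep result, which depends on the classification of finite simple groups. By a theorem of Mar\'oti \cite[Corollary 1.1]{Maroti}, a primitive group $P\le\Sym(b)$ that does not contain $\Alt(b)$ satisfies
\begin{equation}\label{maroti}
|P|<50\,b^{\sqrt b}.
\end{equation}

We call a finite group $Q$ \emph{single-headed} if it has a unique maximal normal subgroup $Q^0$ and the simple group $Q/Q^0$, its \emph{head}, is non-abelian. Every proper subnormal subgroup of $Q$ then lies in $Q^0$. Moreover, every nontrivial quotient of $Q$ is single-headed with the same head. The next lemma goes back to Wielandt \cite{Wielandt}; we include the short proof.

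\begin{lemma}\label{lem:wielandt}
The single-headed subnormal subgroups of a finite group $G$ are in bijection with the non-abelian factors of a composition series of $G$, each head being isomorphic to the corresponding factor.
\end{lemma}
\begin{proof}
Let $1=G_0\lhd\dots\lhd G_n=G$ be the series and let $G_i/G_{i-1}$ be non-abelian. Let $\mathcal F_i$ be the set of subnormal subgroups of $G_i$ that are not contained in $G_{i-1}$, or equivalently that map onto $G_i/G_{i-1}$.

This set is closed under intersections. Indeed, take subnormal chains $G_i=H_0\rhd H_1\rhd\cdots$ and $G_i=H_0'\rhd H_1'\rhd\cdots$ ending in two of its members. We show $H_u\cap H_v'\in\mathcal F_i$ by induction on $u+v$, the case $uv=0$ being clear. The groups $H_{u-1}\cap H'_v$ and $H_u\cap H'_{v-1}$ are normal in $H_{u-1}\cap H'_{v-1}$. Their commutator subgroup therefore lies in $H_u\cap H_v'$, and it maps onto the perfect group $G_i/G_{i-1}$.

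Thus $\mathcal F_i$ has a least element $Q_i$. Its proper normal subgroups lie in $Q_i\cap G_{i-1}$, so $Q_i$ is single-headed with head $G_i/G_{i-1}$. Conversely, let $Q$ be single-headed and subnormal, and let $i$ be minimal with $Q\le G_i$. Then $Q$ maps onto $G_i/G_{i-1}$ with kernel $Q^0$. The subnormal subgroup $Q_i$ of $Q$ is not contained in $Q^0$, so $Q=Q_i$.
\end{proof}

We list the single-headed subnormal subgroups of $G$ with alternating head as $R_1,R_2,\dots$, where $R_j$ has head $\Alt(m_j)$ and $m_1\ge m_2\ge\cdots$. We put $m_j=m_j(G)=0$ beyond the end of the list. By Lemma \ref{lem:wielandt}, the nonzero $m_j$ are the degrees of the non-abelian alternating composition factors of $G$, with multiplicity, and $m_1=m(G)$.

\section{Curie-Weiss model in a symmetry sector}\label{sec:sectors}

Let $\HH_N=(\mathbb C^2)^{\otimes N}$, and let $\sigma_i(x)$, $i=1,2,3$, be the Pauli matrices at the site $x\in[N]$. For $\Gamma>0$ and $B\in\mathbb R$, the normalized Curie-Weiss Hamiltonian is
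\begin{equation}\label{CW}
\bar H_N=h_0(S_1,S_2,S_3),\qquad h_0(v_1,v_2,v_3)=-\frac\Gamma2v_3^2-Bv_1,\qquad S_i=\frac1N\sum_{x=1}^N\sigma_i(x).
\end{equation}
For $E\subset[N]$ we put $M_E=\sum_{x\in E}\sigma_3(x)$.

A group $G\le\Sym(N)$ acts on $\HH_N$ by permuting the tensor factors. A \emph{sector} of $G$ is a nonzero isotypic component $V$ of this representation. One of the sectors is the space $\HH_N^G$ of $G$-invariant vectors. The orthogonal projection $e_V$ onto a sector is a linear combination of elements of $G$, so it commutes with every operator that commutes with $G$. In particular $V$ is invariant under $S_1,S_2,S_3$. Moreover, the state $\tau(X)=\tau_V(X)=\Tr(e_VX)/\dim V$, defined for all operators $X$ on $\HH_N$, satisfies
\begin{equation}\label{inv}
\tau(X)=\tau(UXU^*),\qquad \tau(X)=\tau\Big(\sum_\nu\Pi_\nu X\Pi_\nu\Big).
\end{equation}
Here $U$ is any unitary commuting with $G$, and the $\Pi_\nu$ are any orthogonal projections commuting with $G$ whose sum is the identity.

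\subsection{Correlations between blocks}

We bound the correlations between blocks in two ways. The first bound uses the averaging argument behind Werner states \cite{Werner}. The second combines it with the usual halving argument for subgraphs of a hypercube.

\begin{lemma}\label{lem:blocks}
Let $V$ be a sector of $G$, and let $\mathcal E$ be a system of blocks of size $a\ge1$ in an orbit of $G$.
\begin{itemize}
\item[(i)] For distinct $E,E'\in\mathcal E$ we have $\tau(M_EM_{E'})\le a/3$.
\item[(ii)] Let $C$ be a block that is the union of $b$ members of $\mathcal E$, and let $P\le \Sym(b)$ be the group induced on them by the stabilizer of $C$. Then, summing over ordered pairs of these members,
\[
\sum_{E\ne E'}\tau(M_EM_{E'})\le 2a(b-1)\log_2|P|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Under $SU(2)$, the space of the spins in $E\in\mathcal E$ decomposes as $\bigoplus_{J\le a/2}\mathbb C^{2J+1}\otimes L_J$. Here $\mathbb C^{2J+1}$ is a fixed model of the spin $J$ representation, with weight basis $|k\rangle$, $k=-J,\dots,J$. For a matrix $X$ of size $2J+1$, let $X^E$ act as $X\otimes I$ on the summand $J$ and as zero on the other summands, tensored with the identity on the spins outside $E$. Permutations of sites intertwine the actions of $SU(2)$, so Schur's lemma gives
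\[
gX^Eg^{-1}=X^{gE},\qquad g\in G.
\]
We also have $M_E=\sum_J\zeta_J^E$, where $\zeta_J=\diag_k(2k)$.

For any unitary matrices $U_J$, the unitary operator $\prod_{E\in\mathcal E}\big(\sum_JU_J^E\big)$ commutes with $G$. Fix $E\ne E'$. By \eqref{inv}, the positive functional
\[
\phi_{JJ'}(X\otimes X')=\tau\big(X^E(X')^{E'}\big)
\]
is invariant under conjugation by $U_J\otimes U_{J'}$. If $J\ne J'$, averaging over $U_J$ gives $\phi_{JJ'}(\zeta_J\otimes\zeta_{J'})=0$, because $\Tr\zeta_J=0$. The spin $J=0$ contributes nothing, because $\zeta_0=0$.

Now let $q=2J+1\ge2$. An operator commuting with all $U_J\otimes U_J$ is a linear combination of the identity and the swap $W=\sum_{k,l}|k,l\rangle\langle l,k|$. Hence $\phi_{JJ}=\Tr[(\alpha I+\beta W)\,\cdot\,]$ for some $\alpha,\beta$. Let $W^\circ$ be the part of $W$ with $k\ne l$. Since $\Tr\zeta_J^2=q(q^2-1)/3$, we get
\begin{equation}\label{werner}
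3\phi_{JJ}(\zeta_J\otimes\zeta_J)=q\,\phi_{JJ}(W)-\phi_{JJ}(I)=(q+1)\,\phi_{JJ}(W^\circ),
\end{equation}
all three expressions being equal to $\beta q(q^2-1)$. The middle one is at most $(q-1)\phi_{JJ}(I)\le a\,\phi_{JJ}(I)$. As $\sum_J\phi_{JJ}(I)\le1$, this proves (i).

By the last expression in \eqref{werner}, the sum in (ii) equals $\tau(A)$, where
\[
A=\sum_{\{E,E'\}}\ \sum_{J>0}\frac{2(2J+2)}3\sum_{k\ne l}\big(|k\rangle\langle l|\big)^E\big(|l\rangle\langle k|\big)^{E'}
\]
and the first sum is over unordered pairs in $C$. The coefficients are at most $2(a+2)/3\le2a$.

A \emph{labelling} $y$ assigns a pair $(J,k)$ to each member of $\mathcal E$. Let $\Pi_y$ be the product of the corresponding projections $(|k\rangle\langle k|)^E$. These projections sum to the identity, and $g\Pi_yg^{-1}=\Pi_{gy}$. Their sums over $G$-orbits of labellings commute with $G$, so \eqref{inv} gives
\[
\tau(A)=\tau(A'),\qquad A'=\sum_y\sum_{y'\in Gy}\Pi_{y'}A\Pi_y .
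\]
The block $\Pi_{y'}A\Pi_y$ has norm at most $2a$. It vanishes unless $y'$ arises from $y$ by exchanging two different labels inside $C$. By the Schur test for the Hermitian block matrix $A'$, it suffices to show that at most $(b-1)\log_2|P|$ such $y'$ belong to $Gy$.

Consider the multiset of the $G$-orbits of the pairs $(C',y|_{C'})$, where $C'$ runs through the translates of $C$. It depends only on $Gy$. If $y'\in Gy$ agrees with $y$ outside $C$, we may cancel the terms with $C'\ne C$. Thus $(C,y'|_C)$ and $(C,y|_C)$ lie in the same $G$-orbit, which means that $y'|_C$ lies in the $P$-orbit of the word $y|_C$.

Call two words of length $b$ adjacent if they differ by the exchange of two different letters. A finite nonempty set of words, each having at least $D$ neighbours in the set, has at least $2^{D/(b-1)}$ elements. This is clear for a single word. Otherwise, choose a position at which the words do not all agree, and keep the words with the least frequent letter occurring there. At most half of the words remain and each loses at most $b-1$ neighbours, so the claim follows by induction. A $P$-orbit induces a regular graph with at most $|P|$ vertices. Its degree is therefore at most $(b-1)\log_2|P|$, as required.
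\end{proof}

\subsection{The sectors as zero-distributed sequences}

\begin{theorem}\label{thm:bound}
Let $N\ge2$, let $G\le\Sym(N)$, and let $V$ be any sector of $G$. Then
\begin{equation}\label{bound}
\tau_V(S_i^2)\le\frac{m(G)}{3N}+\frac{12\log_2N}{\sqrt N},\qquad i=1,2,3.
\end{equation}
More generally, if $\Delta$ is a union of orbits $O$ with $m(G^O)\le\mu$, then
\begin{equation}\label{bound-local}
\tau_V(M_\Delta^2)\le|\Delta|\Big(\frac\mu3+12\sqrt N\log_2N\Big).
\end{equation}
Consequently, if $m(G_N)=o(N)$, then $\{\bar H_N|_{V_N}\}_N$ is zero-distributed for every choice of sectors $V_N$ of $G_N$.
\end{theorem}
\begin{proof}
Let $O$ be an orbit. The unitary $\prod_{x\in O}\sigma_1(x)$ commutes with $G$. Conjugation by it changes the sign of $M_O$ and fixes $M_{O'}$ for every other orbit $O'$, so $\tau(M_OM_{O'})=0$. It is therefore enough to prove \eqref{bound-local} for $\Delta=O$. The case $|O|=1$ is trivial, so let $n=|O|\ge2$.

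In a maximal chain of blocks from a point to $O$, take the consecutive members $E\subset C$ with $|E|\le\sqrt n<|C|$. Write $|E|=a$, $|C|=ab$ and $n=abc$, so that $a,c\le\sqrt n$. By maximality, the group $P$ induced by the stabilizer of $C$ on the $b$ translates of $E$ in $C$ is primitive.

We split $M_O^2=\sum_{x,x'\in O}\sigma_3(x)\sigma_3(x')$ into four parts and apply Lemma \ref{lem:blocks}.
\begin{itemize}
\item The terms with $x=x'$ contribute $n$.
\item Distinct points in the same translate of $E$ contribute at most $n(a-1)/3$, by (i) for blocks of size one.
\item Points in different translates of $C$ contribute at most $c(c-1)ab/3=n(c-1)/3$, by (i) for these translates.
\item The remaining pairs contribute at most $n\eta$, where $\eta=\min\{(b-1)/3,\,2\log_2|P|\}$, by (i) and (ii) for the translates of $E$.
\end{itemize}
Hence
\begin{equation}\label{three-level}
\tau(M_O^2)/n\le(1+a+c)/3+\eta\le\sqrt n+\eta .
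\end{equation}
If $P$ does not contain $\Alt(b)$, then $\eta\le12+2\sqrt n\log_2n$ by \eqref{maroti}. The same inequality is obvious if $b\le\max\{c,4\}$.

In the remaining case $P\ge\Alt(b)$ and $b>\max\{c,4\}$. Let $L$ be the kernel of the action of $G^O$ on the translates of $C$. It is normal in the stabilizer of $C$, with index at most $(c-1)!<b!/2$. Its image in $P$ is thus a nontrivial normal subgroup, and so contains $\Alt(b)$. It follows that $\Alt(b)$ is a composition factor of $L$, and hence of $G^O$. Therefore $\eta\le\mu/3$.

Since $\sqrt n+12+2\sqrt n\log_2n\le12\sqrt n\log_2n$ for $n\ge2$, we obtain \eqref{bound-local} in all cases. Each $G^O$ is a quotient of $G$, so we may take $\Delta=[N]$ and $\mu=m(G)$. This gives \eqref{bound} for $i=3$. Global spin rotations commute with $G$, so by \eqref{inv} the value $\tau(S_i^2)$ does not depend on $i$. Finally, $S_3^4\le S_3^2$ yields
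\[
\tau(\bar H_N^2)\le(\Gamma/2+|B|)^2\,\tau(S_3^2),
\]
and the last assertion follows from Chebyshev's inequality.
\end{proof}

\section{Curie-Weiss model restricted to the invariant states}\label{sec:invariant}

We now consider the restriction $\bar H_N^G$ of $\bar H_N$ to $\HH_N^G$. The eigenbasis of the $\sigma_3(x)$ is indexed by the configurations $s\in\{\pm1\}^N$. The normalized sums over the $G$-orbits of configurations form an orthonormal basis of $\HH_N^G$, so $\dim\HH^G_N\ge N+1$.

Let $\PP_G$ be the law of a configuration obtained by choosing an orbit uniformly, and then a uniform element of that orbit. If $\Delta$ is $G$-invariant, then $M_\Delta$ is diagonal in the orbit basis, and its eigenvalue distribution on $\HH_N^G$ is the law of $M_\Delta(s)=\sum_{x\in\Delta}s_x$ under $\PP_G$. We shall find the limit of this law for $\Delta=[N]$ and recover the GLT symbol from it.

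\subsection{Alternating factors of linear degree}

For $k\in\Sym(a)$ and distinct $h,i\in[m]$, let $e_{hi}(k)\in\Sym(a)^m$ have entry $k$ in position $h$, entry $k^{-1}$ in position $i$, and the identity elsewhere. Recall the groups $R_j$ from Section \ref{ssec:groups}.

\begin{lemma}\label{lem:structure}
Let $0<\varepsilon<1$ and let $N$ be large enough in terms of $\varepsilon$. Let $G\le\Sym(N)$, and let $r$ be the number of indices $j$ with $m_j\ge\varepsilon N$.
\begin{itemize}
\item[(i)] For $j\le r$, the support $\Delta_j$ of $R_j$ can be identified with $[a_j]\times[m_j]$ in such a way that, for some $K_j\le\Sym(a_j)$,
\[
\Alt(m_j)\le R_j\le K_j\wr\Alt(m_j),\qquad e_{hi}(k)\in R_j\quad\text{for all }k\in K_j,\ h\ne i.
\]
The partition of $\Delta_j$ into the \emph{cells} $[a_j]\times\{i\}$ is determined by $R_j$.
\item[(ii)] The sets $\Delta_1,\dots,\Delta_r$ are pairwise disjoint.
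\end{itemize}
\end{lemma}

We call $K_j$ the \emph{cell group} of $R_j$. It is the group induced on a cell by its stabilizer in $R_j$, so it is well defined up to a relabelling of $[a_j]$.

\begin{proof}
Write $Q=R_j$ and $m=m_j$.

\emph{The cells.} In a nontrivial orbit of $Q$, choose a block system with the smallest possible number $b\ge2$ of blocks. The group $P$ induced on the blocks is primitive, and it is single-headed with head $\Alt(m)$. For large $N$ we have $|P|\ge m!/2>50N^{\sqrt N}$, so $P\ge\Alt(b)$ by \eqref{maroti}. Hence $P=\Alt(b)$, $b=m$, and the kernel of the action is $Q^0$. For $m\ge7$ every automorphism of $\Alt(m)$ is induced by $\Sym(m)$. We may thus number the blocks so that $Q$ permutes them in the same way in all its nontrivial orbits. Let the cell $C_i$ be the union of the blocks with number $i$. The cells have a common size $a\le1/\varepsilon$, and $Q$ acts on them as $\Alt(m)$ with kernel $Q^0$.

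\emph{Elements of small support.} Call $c\in Q$ a \emph{clean $3$-cycle} if it has order $3$, permutes three cells cyclically, and fixes all other points. We construct one by the classical commutator trick. Let $p$ be the least prime larger than $\max\{a,2\}$; we may assume $m\ge2p-1$. If $g\in Q$ induces a $p$-cycle on the cells, then $g^{a!}$ induces a $p$-cycle on the same cells and fixes all other cells pointwise. Choose two such elements $u,v$ whose supports meet in exactly one cell $C$.

Let $\iota$ be the product of the transpositions $(x\ \,ux)$, $x\in C$. Since $\iota$ and $u$ agree on the support of $v$, we have $uvu^{-1}=\iota v\iota$. Therefore
\[
uvu^{-1}v^{-1}=\iota\cdot v\iota v^{-1}=\prod_{x\in C}(x\ \,ux)(vx\ \,ux),
\]
which is a clean $3$-cycle. By conjugation, every $3$-cycle of cells is induced by a clean $3$-cycle.

\emph{A copy of $\Alt(m)$.} Let $c_3$ be a clean $3$-cycle with $C_1\to C_2\to C_3$. For $i\ge4$, conjugate $c_3$ by a clean $3$-cycle that sends $C_3$ to $C_i$ and fixes $C_1\cup C_2$ pointwise. The result is a clean $3$-cycle $c_i$ with $C_1\to C_2\to C_i$ that agrees with $c_3$ on $C_1$. Identify $C_1$ with $[a]$, and for $x\in C_1$ put
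\[
(x,1)=x,\qquad (x,2)=c_3x,\qquad (x,i)=c_i^2x\quad(i\ge3).
\]
In these coordinates $c_i$ is the cycle $(1\,2\,i)$ acting on the second coordinate. These cycles generate $\Alt(m)$. Hence $Q=Q^0\rtimes\Alt(m)$, with $Q^0\le\Sym(a)^m$.

\emph{The cell group.} Let $K=\{k\in\Sym(a):e_{12}(k)\in Q\}$. By conjugation, $e_{hi}(k)\in Q$ for all $k\in K$ and $h\ne i$. The identity $e_{32}(l)e_{12}(k)e_{13}(l)=e_{12}(kl)$ shows that $K$ is a group.

Let $g=(g_1,\dots,g_m)\in Q^0$. We may assume $m>a!$, so $g_i=g_{i'}=w$ for some $i\ne i'$. For $h\ne i,i'$, let $\gamma\in\Alt(m)$ be the cycle $h\to i\to i'\to h$. Then
\[
g\,(\gamma g\gamma^{-1})^{-1}=e_{hi}(g_hw^{-1}),
\]
so $g_hw^{-1}\in K$. Thus $g\in K^m\cdot(w,\dots,w)$. The element $(w,\dots,w)$ commutes with $\Alt(m)$, and hence $g\Alt(m)g^{-1}\le K\wr\Alt(m)$. These conjugates generate a normal subgroup of $Q$ that is not contained in $Q^0$, so they generate $Q$. This proves $Q\le K\wr\Alt(m)$.

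If $Q_x$ is the stabilizer of a point $x$ in the support, then $Q_xQ^0$ is the stabilizer of the cell of $x$. Two points therefore lie in the same cell if and only if $Q_xQ^0=Q_{x'}Q^0$. This completes the proof of (i).

\emph{Disjointness.} From $\prod_{j\le r}(m_j!/2)\le N!$ we get $r\le2/\varepsilon$ for large $N$. The group $G$ permutes $R_1,\dots,R_r$ by conjugation. A nontrivial quotient of $R_j$ has order at least $m_j!/2>r!$, so these groups normalize one another.

Suppose that $x\in\Delta_i\cap\Delta_j$ with $i\ne j$, where we may assume $R_i\not\le R_j$. Then $R_i\cap R_j\le R_i^0$. Let $c\in R_i$ be a clean $3$-cycle that moves $x$. For $g\in R_j$ we have $gcg^{-1}c^{-1}\in R_i\cap R_j$, so $gcg^{-1}$ permutes the cells of $R_i$ as $c$ does. Its support $g\supp(c)$ thus contains $\supp(c)$, and the two sets are equal. Hence the $R_j$-orbit of $x$ has at most $3/\varepsilon$ points. But this orbit meets all $m_j\ge\varepsilon N$ cells of $R_j$, which is impossible for large $N$.
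\end{proof}

\subsection{Occupation numbers}

We keep the notation of Lemma \ref{lem:structure} and put $\Delta_0=[N]\setminus(\Delta_1\cup\dots\cup\Delta_r)$. The group $R=R_1\times\dots\times R_r$ is normal in $G$ and fixes $\Delta_0$ pointwise.

A \emph{type} is an $R$-orbit of pairs consisting of a cell and a configuration on that cell. The set $\mathcal T_j$ of types in $\Delta_j$ is in natural bijection with the set of $K_j$-orbits on $\{\pm1\}^{a_j}$, so $2\le|\mathcal T_j|\le2^{1/\varepsilon}$. For a configuration $s$, let $n_o(s)$ be the number of cells of type $o$. The vector $\mathbf n(s)=(n_o(s))_o$ belongs to
\[
\Sigma=\prod_{j=1}^r\Big\{(n_o)_{o\in\mathcal T_j}\ :\ n_o\in\mathbb Z_{\ge0},\ \sum_on_o=m_j\Big\}.
\]
The elements of $G$ outside $R$ may couple the sets $\Delta_j$ to one another and to $\Delta_0$. The next lemma shows that this has no asymptotic effect on $\mathbf n$.

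\begin{lemma}\label{lem:occupation}
Under $\PP_G$, the law of $\mathbf n$ is within total variation distance $O_\varepsilon(1/N)$ of the uniform law on $\Sigma$.
\end{lemma}
\begin{proof}
We may assume $r\ge1$. Call $\mathbf n\in\Sigma$ \emph{generic} if all its entries are at least $2$ and pairwise distinct. If $D=\sum_j(|\mathcal T_j|-1)$, then $\Sigma$ has at least a constant times $N^D$ points. The non-generic ones lie on a bounded number of proper affine hyperplanes, each containing $O_\varepsilon(N^{D-1})$ points. They therefore form a fraction $O_\varepsilon(1/N)$ of $\Sigma$. It suffices to show that all generic vectors have the same probability, and that no vector has more than $O_\varepsilon(1)$ times that probability.

Let $\mathcal X$ be the set of $R$-orbits of configurations on $\Delta_1\cup\dots\cup\Delta_r$. The vector $\mathbf n$ classifies the orbits of the larger group $\prod_jK_j\wr\Sym(m_j)$. Using the elements $e_{hi}(k)$, we see that $K_j\wr\Sym(m_j)$ is the product of $R_j$, the copy of $K_j$ on any one cell, and the group generated by any one transposition of cells. Hence each $\mathbf n$ comes from at most $\prod_j2|K_j|$ elements of $\mathcal X$. A generic $\mathbf n$ comes from exactly one. Indeed, each $\Delta_j$ then has two cells with all spins up, and the configuration is fixed by their transposition and by the copy of $K_j$ on one of them.

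Let $\mathcal Y=\{\pm1\}^{\Delta_0}$. The image of $\PP_G$ on $\mathcal X\times\mathcal Y$ is $G$-invariant and gives equal mass to all $G$-orbits. The mass of a point is thus proportional to the order of its stabilizer. Consequently, the probability of $\xi\in\mathcal X$ is proportional to $\omega(G_\xi)$, where $G_\xi$ is the stabilizer of $\xi$ and
\[
\omega(H)=\sum_{y\in\mathcal Y}|H_y|=|H|\cdot|\mathcal Y/H|,\qquad H\le G.
\]
The first expression shows that $\omega$ is increasing in $H$. The second shows that $\omega(G)\le[G:H]\,\omega(H)$.

The group $G$ permutes the $R_j$, and hence the cells and the types. The kernel $G_*$ of its action on the types has index $O_\varepsilon(1)$. If $\mathbf n(\xi)$ is generic, then $G_\xi=G_*$. In fact, an element fixing $\xi$ fixes all types because the entries of $\mathbf n(\xi)$ are distinct, and an element of $G_*$ fixes $\xi$ because $\mathbf n(\xi)$ determines $\xi$. For arbitrary $\xi$ we have $\omega(G_\xi)\le\omega(G)\le[G:G_*]\,\omega(G_*)$. This proves both claims.
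\end{proof}

\subsection{From the magnetization to a GLT symbol}

Let $\bZ=(Z_1,Z_2,Z_3)$ be a random vector in the closed unit ball with a rotation-invariant law. A \emph{parametrization} of $\bZ$ is a measurable map $(z,\rho):[0,1]\to[-1,1]\times[0,1]$ that sends Lebesgue measure to the law of $\big(Z_3,(Z_1^2+Z_2^2)^{1/2}\big)$. Such a map always exists. By rotation invariance,
\begin{equation}\label{symbols}
\big(\rho(x)\cos\theta,\ \rho(x)\sin\theta,\ z(x)\big),\qquad (x,\theta)\in[0,1]\times[-\pi,\pi],
\end{equation}
has the same law as $\bZ$.

\begin{lemma}\label{lem:glt}
Let $V_N\subset\HH_N$ be invariant under $S_1,S_2,S_3$, with dimension $d=d_N\ge N$. Assume that the eigenvalue distribution of $S_3|_{V_N}$ converges to the law of $Z_3$, and fix a parametrization of $\bZ$. Then there are orthonormal bases of the spaces $V_N$ in which the restrictions of $S_1,S_2,S_3$ are GLT sequences with the three symbols \eqref{symbols}.
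\end{lemma}
\begin{proof}
Decompose $V_N$ into irreducible representations of $SU(2)$. List their standard basis vectors $e_i=|J_i,k_i\rangle$ one representation at a time, with increasing weights. Put $u_i=2J_i/N$, $z_i=2k_i/N$ and $\rho_i=(u_i^2-z_i^2)^{1/2}$. With $S_+=S_1+\mathrm iS_2$ we have
\[
S_3e_i=z_ie_i,\qquad S_+e_i=r_ie_{i+1},\qquad r_i=\frac2N\sqrt{(J_i-k_i)(J_i+k_i+1)},\qquad|r_i-\rho_i|\le\frac2{\sqrt N}.
\]
Given $u_i=u$, the numbers $z_i$ are equidistributed on a grid of mesh $2/N$ in $[-u,u]$. A coordinate of a uniform point of the unit sphere is uniform on $[-1,1]$. Hence every limit point of the empirical law of $(u_i,z_i)$ is the law of $(|\bZ'|,Z_3')$ for some rotation-invariant $\bZ'$. By assumption $Z_3'$ and $Z_3$ have the same law, and by the Cram\'er-Wold theorem so do $\bZ'$ and $\bZ$. Thus the empirical law of the points $p_i=(z_i,\rho_i)$ converges to the law of $f=(z,\rho)$.

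Within a representation, $|p_{i+1}-p_i|\le2/N+2/\sqrt N$. Between consecutive representations of spins $J$ and $J'$ the jump is $2(J+J')/N$, and these jumps sum to at most $2d/N$. Therefore $\sum_i|p_{i+1}-p_i|\le6d/\sqrt N$. Cut the basis into $n=\lfloor d/\ell\rfloor$ runs of $\ell=\lfloor N^{1/4}\rfloor$ consecutive vectors and a shorter remainder. Let $p^{(j)}$ be the first point of run $j$. The average distance from $p_i$ to the first point of its run is $O(\ell/\sqrt N)$, so the empirical law of the $p^{(j)}$ also converges to the law of $f$.

We can thus couple a uniform index $\nu\in[n]$ with a uniform $x\in[0,1]$ so that $\EE|p^{(\nu)}-f(x)|\to0$. Let $f_j$ be the mean of $f$ on $((j-1)/n,j/n]$. The step function with these values tends to $f$ in $L^1$, so $\EE|p^{(\nu)}-f_{\lceil nx\rceil}|\to0$. The joint law of $(\nu,\lceil nx\rceil)$ is $1/n$ times a doubly stochastic matrix. By Birkhoff's theorem there are permutations $\pi$ of $[n]$ with $n^{-1}\sum_j|p^{(\pi(j))}-f_j|\to0$.

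Arrange the runs in the order given by $\pi$, put the remainder last, and renumber the vectors. Since $n\ell/d\to1$, the step functions $x\mapsto p_{\lceil dx\rceil}$ now converge to $f$ in $L^1$. For continuous $a$ it follows that $\|\diag(z_i)-D_d(a)\|_1/d\to\|z-a\|_{L^1}$. Hence $\{\diag(z_i)\}_N\glt z(x)$ by \textbf{GLT 2} and \textbf{GLT 4}, and likewise $\{\diag(r_i)\}_N\glt\rho(x)$. In the new basis, $S_+$ and $T_d(e^{\mathrm i\theta})\diag(r_i)$ differ in at most $n+1=o(d)$ columns. Thus $\{S_+|_{V_N}\}_N\glt\rho(x)e^{\mathrm i\theta}$, and we conclude by taking real and imaginary parts with \textbf{GLT 3}.
\end{proof}

\subsection{The restricted model as a GLT sequence}

For $K\le\Sym(a)$, let $\psi$ be a uniformly distributed unit vector of $\HH_a^K$, and define
\[
\bY_K=(Y_{K,1},Y_{K,2},Y_{K,3}),\qquad Y_{K,i}=\sum_{x=1}^a\langle\psi,\sigma_i(x)\psi\rangle .
\]
Then $|\bY_K|\le a$. The law of $\bY_K$ is rotation-invariant, because $SU(2)$ acts unitarily on $\HH_a^K$. In the orbit basis,
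\begin{equation}\label{dirichlet}
Y_{K,3}=\sum_oM(o)\,|\psi_o|^2 ,
\end{equation}
where $o$ runs through the $K$-orbits on $\{\pm1\}^a$, $M(o)$ is the sum of the spins of a configuration in $o$, and $(|\psi_o|^2)_o$ is uniformly distributed on the simplex. In particular $Y_{K,3}$ has a density. It is the B-spline with knots $M(o)$, by the geometric description of Curry and Schoenberg \cite{CS}.

\begin{definition}\label{def:signature}
A \emph{signature} is an empty, finite or infinite list of pairs $(t_j,K_j)$, with $t_1\ge t_2\ge\dots>0$, $K_j\le\Sym(a_j)$ and $\sum_ja_jt_j\le1$. Its \emph{limit vector} is
\begin{equation}\label{Z}
\bZ=\sum_jt_j\bY_{K_j},
\end{equation}
with independent summands. We put $t_j=0$ beyond the end of the list. A sequence $G_N\le\Sym(N)$ \emph{has this signature} if $m_j(G_N)/N\to t_j$ for every $j$ and, for every $j$ with $t_j>0$, the cell group of $R_j$ is $K_j$ for all large $N$.
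\end{definition}

The vector \eqref{Z} lies in the closed unit ball and has a rotation-invariant law.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Every sequence of groups $G_N\le\Sym(N)$ has a subsequence with a signature.
\item[(ii)] Let $\{G_N\}_N$ have a signature, with limit vector $\bZ$, and let $(z,\rho)$ be a parametrization of $\bZ$. There are orthonormal bases of the spaces $\HH_N^{G_N}$, independent of $\Gamma$ and $B$, in which
\begin{equation}\label{main}
\{\bar H_N^{G_N}\}_N\sim_{\mathrm{GLT},\sigma,\lambda}-\frac\Gamma2z(x)^2-B\rho(x)\cos\theta .
\end{equation}
In particular, the eigenvalue distribution of $\bar H_N^{G_N}$ converges to the law of $h_0(\bZ)$.
\item[(iii)] For the limit vector $\bZ$ of any signature, there are groups $G_N\le\Sym(N)$, $N\ge1$, for which the conclusion of (ii) holds.
\end{itemize}
Hence the limiting spectral distributions of the matrices $\bar H_N^{G_N}$, over all sequences of permutation groups, are exactly the laws of $h_0(\bZ)$ with $\bZ$ as in \eqref{Z}.
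\end{theorem}
\begin{proof}
(i) Pass to a subsequence along which $m_j(G_N)/N$ converges for every $j$, say to $t_j$. If $t_j>0$, then for large $N$ Lemma \ref{lem:structure} provides a cell group of degree at most $2/t_j$. There are finitely many such groups, so a diagonal argument makes each cell group eventually constant. The disjointness of the supports gives $\sum_ja_jt_j\le1$.

(ii) We first prove that
\begin{equation}\label{magnetization}
M_{[N]}(s)/N\longrightarrow Z_3\quad\text{in law under }\PP_{G_N}.
\end{equation}
Fix $\varepsilon\in(0,1)$ different from all the $t_j$, and let $r$ be the number of $t_j>\varepsilon$. For large $N$ we have $m_j(G_N)\ge\varepsilon N$ exactly when $j\le r$. With the notation of the previous subsections,
\[
M_{[N]}(s)=M_{\Delta_0}(s)+\sum_{j=1}^r\sum_{o\in\mathcal T_j}M(o)\,n_o(s).
\]
By Lemma \ref{lem:occupation}, the vectors $(n_o/m_j)_{o\in\mathcal T_j}$, $j\le r$, converge jointly to independent uniform points of simplices. By \eqref{dirichlet}, the double sum divided by $N$ converges in law to $\sum_{j\le r}t_jY_{K_j,3}$.

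By Lemma \ref{lem:wielandt}, the normal subgroup $R$ has at least $r$ alternating composition factors of degree at least $\varepsilon N$, and $G_N$ has exactly $r$. Hence $G_N/R$ has none. The set $\Delta_0$ is a union of orbits $O$ of $G_N$, and each $G_N^O$ is a quotient of $G_N/R$. Thus \eqref{bound-local} applies with $\mu=\varepsilon N$, and gives
\[
\EE\,(M_{\Delta_0}/N)^2\le\varepsilon/3+o(1).
\]
For every $1$-Lipschitz function $F$ we conclude that
\[
\limsup_N\big|\EE F(M_{[N]}/N)-\EE F(Z_3)\big|\le\sqrt{\varepsilon/3}+\sum_{j>r}a_jt_j .
\]
The right-hand side tends to zero with $\varepsilon$, which proves \eqref{magnetization}.

Lemma \ref{lem:glt} now applies to $V_N=\HH_N^{G_N}$. Then \eqref{main} follows from \eqref{CW}, \textbf{GLT 3} and \textbf{GLT 1}. The symbol is $h_0$ evaluated at \eqref{symbols}, so it has the law of $h_0(\bZ)$.

(iii) Let $G_N$ be the direct product of the groups $K_j\wr\Sym(\lfloor t_jN\rfloor)$ with $t_jN\ge1$, acting on disjoint subsets of $[N]$ and fixing the remaining sites. Under $\PP_{G_N}$, the configurations on these subsets and the spins at the remaining sites are independent, and the occupation numbers of each factor are exactly uniform. The contribution of the $j$-th factor to $M_{[N]}/N$ converges in law to $t_jY_{K_j,3}$, and it is bounded by the summable quantity $a_jt_j$. The contribution of the remaining sites has mean zero and variance at most $1/N$. Hence \eqref{magnetization} holds, and we conclude as in (ii).
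\end{proof}

\begin{remark}
The bases in Theorem \ref{thm:main} make $S_1,S_2,S_3$ simultaneously GLT. The theorem therefore holds for every mean-field Hamiltonian given by a fixed self-adjoint polynomial $h$ in these operators, with limiting distribution $h(\bZ)$. In combinatorial terms, \eqref{magnetization} says that the sets in a uniformly random orbit of $G_N$ on subsets of $[N]$ have relative size converging in law to $(1+Z_3)/2$.
\end{remark}

\begin{corollary}\label{cor:zero}
Let $\Gamma>0$, $B\in\mathbb R$ and $G_N\le\Sym(N)$. The following are equivalent:
\begin{itemize}
\item[(a)] $m(G_N)=o(N)$;
\item[(b)] $\{\bar H_N|_{V_N}\}_N$ is zero-distributed for every choice of sectors $V_N$ of $G_N$;
\item[(c)] $\{\bar H_N^{G_N}\}_N$ is zero-distributed.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{thm:bound} shows that (a) implies (b), and (c) is a special case of (b). If (a) fails, some subsequence has a signature with $t_1>0$. Its limit vector satisfies
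\[
\EE h_0(\bZ)=-\frac\Gamma2\EE Z_3^2\le-\frac\Gamma2t_1^2\,\EE Y_{K_1,3}^2<0,
\]
so (c) fails by Theorem \ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:types}
A limiting spectral distribution of $\{\bar H_N^{G_N}\}_N$ is either $\delta_0$ or absolutely continuous. If the groups are transitive and the limit is not $\delta_0$, then it is the law of $h_0(\bZ)$ with
\[
\bZ=\frac1{ab}\big(\bY_K^{(1)}+\dots+\bY_K^{(b)}\big),
\]
for some $a,b\ge1$, some $K\le\Sym(a)$, and independent copies of $\bY_K$. If the groups are moreover primitive, we can take $a=b=1$.
\end{corollary}
\begin{proof}
Pass to a subsequence with a signature. The empty signature gives $\delta_0$. Otherwise $Z_3$ has a density, so $\bZ\ne0$ almost surely. Given $|\bZ|$, the vector $\bZ$ is uniform on a sphere on which $h_0$ is real-analytic and nonconstant. The critical set of $h_0$ on that sphere has measure zero, so the law of $h_0(\bZ)$ is absolutely continuous.

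Let the groups be transitive and $t_1>0$. The supports of the conjugates of $R_1$ cover $[N]$. By Lemma \ref{lem:structure}(ii), applied with any fixed $\varepsilon<t_1$, they partition $[N]$ for large $N$ and leave no room for another $R_j$ with $m_j\ge\varepsilon N$. The signature thus consists of $b$ copies of one pair $(t_1,K)$, with $abt_1=1$. Both the supports and the cells are blocks of $G_N$, so primitivity forces $a=b=1$.
\end{proof}

In particular, no sequence of groups produces a proper mixture of the two distributions in \cite{VKS}. For primitive groups these two are the only possibilities, in agreement with \cite{Cameron}.

\section{Examples}\label{sec:examples}

Solvable groups have $m(G)=0$. Every sector of a translation group is therefore zero-distributed. The same holds for the automorphism group of a complete binary tree acting on its $N$ leaves, although this group has order $2^{N-1}$. The group $\Sym(a)\wr\Sym(b)$ gives a zero-distributed sequence as soon as $a,b\to\infty$, however slowly one of them grows.

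For wreath products we can compare the limits with exact values. In this section $\tau$ refers to the invariant sector. Suppose that $K\le\Sym(a)$ has $q$ orbits on $\{\pm1\}^a$, and let $G=K\wr\Sym(m)$, $N=am$. The occupation numbers form a uniform composition of $m$ into $q$ nonnegative parts. Their covariances are $m\frac{m+q}{q+1}(\delta_{oo'}/q-1/q^2)$, and $\sum_oM(o)=0$, so
\begin{equation}\label{exact}
\tau(S_3^2)=\frac{m(m+q)}{N^2\,q(q+1)}\sum_oM(o)^2 .
\end{equation}

\subsection{Sharpness of the bound}

For the direct product of $N/m$ copies of $\Sym(m)$, $m\ge5$, formula \eqref{exact} applied to each factor gives $\tau(S_3^2)=(m+2)/(3N)$. Taking $m$ proportional to $N$ shows that the constant $1/3$ in \eqref{bound} cannot be lowered.

For $\Sym(a)\wr\Sym(b)$ it gives $\tau(S_3^2)=(a+b+1)/(3N)$. When $a=b=\sqrt N\ge5$, this exceeds $m(G)/(3N)$ by more than $1/(3\sqrt N)$. Hence the second term in \eqref{bound} cannot be replaced by $o(N^{-1/2})$.

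\subsection{Some intermediate symbols}

In the following table $N$ is even. The last group permutes the rungs of a ladder without exchanging its two legs, so its cell group is the trivial subgroup $1_2$ of $\Sym(2)$. The densities follow from \eqref{dirichlet}. In the last three rows, the density of $|\bZ|$ is $-2uf'(u)$, where $f$ is the density of $Z_3$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
$G_N$ & signature & $\tau(S_3^2)$ & density of $Z_3$ & law of $|\bZ|$\\ \hline
$\Sym(N)$ & $(1,\Sym(1))$ & $\frac{N+2}{3N}$ & $\frac12$ & $\delta_1$\\
$\Sym(N/2)\times\Sym(N/2)$ & $(\frac12,\Sym(1))$ twice & $\frac{N+4}{6N}$ & $1-|z|$ & $2u\,du$\\
$\Sym(2)\wr\Sym(N/2)$ & $(\frac12,\Sym(2))$ & $\frac{N+6}{6N}$ & $1-|z|$ & $2u\,du$\\
$1_2\wr\Sym(N/2)$ & $(\frac12,1_2)$ & $\frac{N+8}{10N}$ & $\frac32(1-|z|)^2$ & $6u(1-u)\,du$
\end{tabular}
\end{center}

In the first row we may take $z(x)=2x-1$ and $\rho(x)=2\sqrt{x(1-x)}$, and \eqref{main} becomes the symbol found in \cite{VKS}. The second and third rows show that different signatures can give the same distribution. In the last row the characteristic function of $Z_3$ is $6(\xi-\sin\xi)/\xi^3$, which has no real zeros. This law therefore has no uniform convolution factor, unlike the nondegenerate limit laws that come from direct products of symmetric groups or from Gaussian binomial coefficients on the scale $N$.

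\section{Conclusions}\label{sec:end}

We have shown that the restriction of the Curie-Weiss model to the invariant states of a permutation group has a nonzero symbol only through alternating composition factors of linear degree. Each such factor permutes cells of bounded size, and it adds one independent summand to the classical spin vector. The rest of the group does not affect the limiting distribution.

Some questions remain open. For sectors other than the invariant one we have proved the bound in Theorem \ref{thm:bound}, but no classification. Further laws must appear there, since the sectors of $\Sym(N)$ already give spheres of every radius in $[0,1]$. The bases in Theorem \ref{thm:main} are obtained by reordering angular momentum bases. It would be useful to know for which groups the orbit basis itself carries a multilevel or reduced GLT structure in the sense of \cite{reduced}. Finally, when $m(G_N)=o(N)$ one may ask for the true width of the spectral bulk. The examples suggest the bound $\tau(S_3^2)=O\big((1+m(G))/N\big)$ on the invariant sector, which Theorem \ref{thm:bound} gives only when $m(G)$ is at least of order $\sqrt N\log N$.

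\end{document}
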